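# Blossom Belief Propagation via Random Contraction Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

The Blossom-BP algorithm of Ahn, Park, Chertkov and Shin finds a minimum weight perfect matching in a graph with $n$ vertices and $m$ edges using $O(n^2)$ runs of max-product Belief Propagation (BP). After each run it expands one blossom or contracts one odd cycle, and the choice of the cycle is left free. We ask how much this choice matters. Our main result is that a random order of the edges makes a good choice: after a subdivision of the edges, always contracting the cycle whose last edge comes earliest takes $O(m\log n)$ runs in expectation. A variant takes $O(n^{3/2}\log n)$ runs on every graph. Both bounds are independent of the weights and also count all contractions and expansions. We then determine the two extremes. Every instance admits choices under which no blossom is ever expanded, so that $n/2$ runs suffice, whereas a bad order takes $\Omega(n^2)$ runs even on outerplanar graphs.

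## 1 Introduction

Max-product Belief Propagation (BP) is a message-passing heuristic for finding the most likely assignment in a graphical model. For matching problems, its success is governed by the tightness of the Linear Programming (LP) relaxation [3, 13, 14]. Ahn, Park, Chertkov and Shin [1] went beyond tight instances by calling BP repeatedly. Their algorithm, Blossom-LP, solves a fractional matching LP on a contracted graph, changes one blossom, and repeats. It is called Blossom-BP when the LPs are solved by BP. They prove that it stops after $O(n^2)$ iterations.

The quadratic bound comes from the classical accounting for Edmonds' algorithm [8]: there are $O(n)$ augmentations, with $O(n)$ blossom operations between consecutive ones. It allows the whole blossom family to be built and dismantled $\Omega(n)$ times. Dismantling is costly in practice, where expansions can dominate the running time [2]. On the other hand, the earlier scheme of Chertkov, Gelfand and Shin [5], which contracts every odd cycle and never expands, is not exact. Since a fractional solution offers several odd cycles, it is natural to ask which one should be contracted, and whether a good choice prevents the rebuilding.

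**Contribution.** We show that the choice decides between linear and quadratic behavior.

- If cycles are selected by a random order of the edges, Blossom-LP on the subdivided graph takes $O(m\log n)$ iterations in expectation. This is $O(n\log n)$ for planar or bounded-degree graphs. A variant with LPs of the same form takes $O(n^{3/2}\log n)$ iterations on all graphs.
- Every instance has a run of Blossom-LP with no expansion. This result is structural, since the rule that we give uses an optimal dual solution.
- A bad order forces $\Omega(n^2)$ iterations, so the analysis in [1] is tight.

The closest work besides [1] is the cutting-plane method of Chandrasekaran, Végh and Vempala [4]. It solves $O(n\log n)$ LPs, which is fewer than ours on dense graphs. However, those LPs contain nested blossom constraints, and avoiding them was the motivation for [1]. Each of them also adds many cuts, and the analysis in [4] gives $O(n^2)$ cuts in total. Scaling algorithms [7, 10] have bounds that depend on the weights. To our knowledge, ours are the first weight-independent subquadratic bounds on the total number of blossom operations in a weighted blossom algorithm. As in [1], we count BP runs and not message updates, and we claim no improvement in sequential running time.

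The upper bounds use backwards analysis [6, 11, 15], and the random order is analogous to the randomized least-index rule for linear complementarity [9]. The obstacle is that the blossom family depends on the entire history of the run. We overcome it by showing that each contraction can be recognized from the optima of two problems that do not depend on the history. These are restricted 2-matching problems in the sense of Pap [12].

**Organization.** Section 2 recalls Blossom-LP and Section 3 states our results. Sections 4, 5 and 6 contain the proofs. Two background lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 Minimum weight perfect matching

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges that has a perfect matching. We write $\delta(S)$ for the set of edges with exactly one end in $S$. As in [1], the integer weights are perturbed by independent uniform noise from $[0,1/n]$. The resulting weights $w_e$ are almost surely linearly independent over $\mathbb Q$. We fix such weights, so distinct rational vectors have distinct weights. All expectations below concern only the choices made by the algorithm.

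### 2.2 Background on Blossom-LP

The algorithm maintains a laminar family $\mathcal L$ of odd vertex sets, called *blossoms*, which is initially empty. A *node* is a blossom or a single vertex. Maximal nodes are *outer* and the others are *inner*. Each inner node $B$ stores a number $y_B$. Each blossom $S$ stores an odd cycle $C(S)$ through its *children*, the maximal nodes properly inside it. The edges of these cycles form the *skeleton*. An edge is *spanned* if some blossom contains both of its ends.

We include one extra parameter, a set $K$ of *locked* edges disjoint from the skeleton. The algorithm of [1] is the case $K=\emptyset$. The contracted graph $G^\dagger$ has the outer nodes as vertices. Its edge set $E^\dagger$ consists of the unspanned edges and the spanned locked edges, the latter being loops. For a node $B$, put

$$
a_B(e)=\begin{cases}1& e\in\delta(B),\\ 2& e\in K\text{ and both ends of $e$ lie in }B,\\ 0&\text{otherwise,}\end{cases}
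\qquad d_B(x)=\sum_e a_B(e)x_e ,
$$

and let $w^\dagger_e=w_e-\sum_{B\text{ inner}}a_B(e)y_B$.

---

**Blossom-LP algorithm**

**A. Solving the LP.** Compute the solution $x$ of

$$
\begin{aligned}
\text{minimize}\quad & w^\dagger\cdot x\\
\text{subject to}\quad & d_A(x)=1\ \text{ for outer single vertices }A,\\
& d_A(x)\ge 1\ \text{ for outer blossoms }A,\qquad x\in[0,1]^{E^\dagger}.
\end{aligned}\tag{1}
$$

**B. Updating the blossoms.**

(a) If $x$ is a perfect matching of $G^\dagger$, output its lift (defined below) and stop.

(b) Otherwise, if some outer blossom $S$ is *overloaded*, meaning $d_S(x)>1$, *expand* it: remove $S$ from $\mathcal L$ and discard the values stored at its children.

(c) Otherwise, choose an odd cycle $C$ on which $x=\frac12$ and *contract* it: add the union of its nodes to $\mathcal L$, and store at these nodes the unique values with $y_A+y_{A'}=w^\dagger_e$ for all edges $e=AA'$ of $C$.

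After (b) or (c), return to Step A.

---

An *iteration* is one execution of Steps A and B. In Blossom-BP it costs one BP run [1, Section 3.2]. Loops need no new BP model. A loop $e$ at $S$ is equivalent to a triangle on $S$ and two new vertices, with weight $w^\dagger_e/2$ on the two edges at $S$ and weight $0$ on the third.

A *dual* is an extension $y$ of the stored values to all nodes such that $y_S\ge0$ for $S\in\mathcal L$ and $\sum_B a_B(e)y_B\le w_e$ for $e\in E$, with equality on the skeleton. Edges attaining equality are *tight*. Every $z\in\mathbb R_{\ge 0}^E$ satisfies

$$
w\cdot z\ \ge\ \sum_B y_B\,d_B(z),\tag{2}
$$

with equality if $z$ is supported on tight edges.

For a node $A$ and $v\in A$, let $M(A,v)$ be the usual matching of $A\setminus\{v\}$ in the skeleton: along $C(A)$, pair the children not containing $v$, and recurse. It crosses a node $B\subseteq A$ once if $v\notin B$, and not at all if $v\in B$. Let $A(v)$ be the outer node containing $v$. The *lift* of $x\in\mathbb R^{E^\dagger}$ is

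$$
\hat x=x+\sum_{e\in E^\dagger}x_e\sum_{v\in e}\mathbf 1_{M(A(v),v)} .
$$

Then $d_B(\hat x)=d_A(x)$ for every node $B$ inside an outer node $A$.

The next two lemmas are essentially in [1] when $K=\emptyset$, and the second is Edmonds' single-tree search [8]. Proofs that cover loops are in the appendix.

**Lemma 1.** *A dual exists initially, and its existence is preserved by Step B and by removing edges from $K$. Whenever a dual exists, the following hold.*

1. *LP (1) has a unique solution $x$. The components of its support are edges of value $1$, odd cycles of value $\frac12$ (possibly loops), and* claws*, which are stars of value $1$ centered at overloaded blossoms.*
2. *A feasible point equals $x$ if and only if, for some dual $y$, its support is tight and $y_S=0$ at each of its overloaded blossoms. Such a dual is called* optimal.

In particular, by (2), the output of Step B(a) is a minimum weight perfect matching.

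Suppose that, for some dual, a set $\mathcal O$ of tight odd cycles and a tight matching together cover each outer node exactly once, except for one uncovered node $R$. This is the situation after a cycle of a claw-free solution is contracted, or after a loop of it is unlocked. The iterations that follow, for as long as $K$ is unchanged and no cycle of $\mathcal O$ is contracted, form the *search from $R$*.

**Lemma 2.** *Each LP solution in the search from $R$ is of one of three types.*

- ***Claw.*** *It has one claw, and its set of cycles is $\mathcal O$.*
- ***Cycle.*** *It is claw-free, and its cycles are those of $\mathcal O$ and one new cycle. Moreover, for some optimal dual, a tight matching covers exactly the outer nodes that neither lie on $\mathcal O$ nor contain $R$.*
- ***Matching.*** *It is claw-free, and its cycles are all but one of those in $\mathcal O$.*

*No blossom contracted during the search is expanded during it. In particular, the search has $O(n)$ iterations.*

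## 3 Main result: choosing the odd cycle

### 3.1 Random orders

Given a linear order on $E$, the *order rule* chooses in Step B(c) the cycle whose last edge comes earliest.

Call a graph *subdivided* if every edge that lies on a cycle has an end of degree two. Any instance can be made subdivided before the noise is added: replace each edge $e$ by a path of three edges with weights $w_e,0,0$. This preserves perfect matchings and their weights, and triples $m$.

**Theorem 3.** *On a subdivided graph, Blossom-LP with the order rule for a uniformly random order terminates in $O(m\log n)$ iterations in expectation.*

One may think of the order rule as unlocking the edges one by one. On dense graphs it is better to unlock them in groups. A *lock* is a vertex $u$, its *center*, together with a set $\Gamma\subseteq\delta(u)$. We use two distributions on locks.

- An *edge lock* is a uniformly random single edge, centered at a fixed one of its ends.
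- A *star lock* has a uniformly random center $u$ and contains each edge at $u$ independently with probability $1/s$, where $s=\lceil\sqrt n\,\rceil$.

---

**Locked Blossom-LP algorithm**

Draw independent locks $\Gamma_1,\Gamma_2,\dots$ from the chosen distribution until they cover $E$. Throughout, $K$ is the union of the locks not yet removed. Run Blossom-LP with Step B(c) replaced by the following.

(c′) While every cycle of $x$ contains a locked edge, remove the remaining lock of highest index. Then take a cycle with no locked edge. If it was a loop, it has now left $G^\dagger$. Otherwise, contract it.

---

**Theorem 4.** *On every graph, Locked Blossom-LP outputs the minimum weight perfect matching. Its expected number of iterations is $O(m\log n)$ with edge locks and $O(n^{3/2}\log n)$ with star locks.*

### 3.2 Best and worst choices

**Theorem 5.** *For every instance, the cycles in Step B(c) can be chosen so that Blossom-LP never expands a blossom. It then terminates in at most $n/2$ iterations.*

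By (2), each lifted solution in such a run is optimal for the bipartite relaxation with the added constraints $x(\delta(S))\ge1$, $S\in\mathcal L$. Thus there is always a cutting-plane sequence that adds one cut per step, stays half-integral, and never drops a cut. In [4], cuts are dropped in order to maintain half-integrality.

**Theorem 6.** *For every $k\ge1$ there is a subdivided outerplanar graph with $n=8k+2$ vertices and integer weights in $\{0,3,4\}$, and an order of its edges, for which the order rule makes at least $k^2/2$ contractions.*

## 4 Proof of Theorems 3 and 4

Regard the locks as the start of an infinite independent sequence. Let $K_j=\Gamma_1\cup\dots\cup\Gamma_j$, and let $u_j$ be the center of $\Gamma_j$. *Stage $j$* lasts from the removal of $\Gamma_j$ until the next removal or termination. Stages therefore occur in decreasing order of $j$, and $K=K_{j-1}$ during stage $j$.

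Just before stage $j$, the solution is claw-free and each of its cycles meets $K_j$. At most one of these cycles meets $\Gamma_j$, namely the one through $A(u_j)$. Call the stage *active* if it takes place and a cycle loses its last locked edge. An active stage opens by contracting that cycle or deleting that loop. It continues with a search from a node containing $u_j$, in which all cycles of $\mathcal O$ meet $K_{j-1}$. By Lemma 2, there is never more than one cycle without a locked edge, and each stage is finite. Hence the algorithm terminates, and its output is optimal by Lemma 1.

Let $X_j$ indicate that stage $j$ is active, and let $N_j$ count the contractions in its search, excluding the opening step. There are no more expansions than contractions, so the number of iterations is at most

$$
1+2\sum_j (X_j+N_j).\tag{3}
$$

We first describe the solutions without reference to $\mathcal L$. A half-integral fractional perfect matching consists of edges of value $1$ and cycles of value $\frac12$, all vertex-disjoint.

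**Definition 1.** For an induced subgraph $H$ of $G$ and $F\subseteq E$, let $\mathcal P(H,F)$ be the set of half-integral fractional perfect matchings of $H$ in which every odd cycle contains an edge of $F$. If this set is nonempty, $\operatorname{opt}(H,F)$ denotes its unique member of minimum weight.

**Lemma 7.** *Let $F\subseteq E$ be such that every spanned edge of $F$ is locked. Suppose that the solution $x$ of (1) is claw-free and each of its cycles meets $F$.*

1. *We have $\hat x=\operatorname{opt}(G,F)$. Its odd cycles are obtained from those of $x$ by inserting skeleton edges.*
2. *Suppose further that $x$ is of type Cycle in a search from $R$, with new cycle $C$, and let $u\in R$. Then $\operatorname{opt}(G-u,F)$ exists. The set $D(F,u)$ of edges having value $\frac12$ in $\operatorname{opt}(G,F)$ but not in $\operatorname{opt}(G-u,F)$ consists of all edges of $C$ and possibly some skeleton edges.*

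**Proof.** Let $H$ be $G$ or $G-u$, let $z\in\mathcal P(H,F)$, and let $B\subseteq V(H)$ be a blossom. Summing the degree equations over $B$ shows that $z(\delta(B))$ is an integer. If it is zero, then $z$ has an odd cycle inside the odd set $B$. This cycle has an edge in $F$, which is spanned, hence locked, and so contributes $1$ to $d_B(z)$. Thus $d_B(z)\ge1$ in all cases. When $H=G-u$, the vertex $u$ contributes zero to (2) and the blossoms containing it contribute nonnegative terms. Hence every dual $y$ satisfies

$$
w\cdot z\ \ge \sum_{B\subseteq V(H)}y_B.\tag{4}
$$

Consider $\hat x$. If a cycle of $x$ meets the outer node $A$ at the vertices $v,v'$, then the edges of value $\frac12$ inserted in $A$ form $M(A,v)\,\triangle\, M(A,v')$. This is an even $v$–$v'$ path, possibly empty, together with even cycles. In all other outer nodes the lift is integral. So the odd cycles of $\hat x$ are as stated, and $\hat x\in\mathcal P(G,F)$. For an optimal dual, $\hat x$ has tight support and $d_B(\hat x)=1$ for all $B$. It therefore attains (4), which proves part 1.

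For part 2, take the dual and the tight matching provided by Lemma 2. Put value $1$ on this matching and $\frac12$ on $\mathcal O$, lift, and add $M(A(u),u)$. The resulting vector $q$ lies in $\mathcal P(G-u,F)$ and has tight support. Also, $d_B(q)$ is $0$ if $u\in B$ and $1$ otherwise. So $q$ attains (4) and equals $\operatorname{opt}(G-u,F)$. The vectors $q$ and $\hat x$ agree on $\mathcal O$ and inside its nodes. Elsewhere $q$ is integral, while $\hat x$ is fractional exactly on $C$ and on some skeleton edges inside the nodes of $C$. $\square$

Now draw one more independent lock $\Gamma_0$, which the algorithm never sees. Say that a contraction counted by $N_j$ *catches* $\Gamma_0$ if its cycle meets $\Gamma_0$ and no edge of $\Gamma_0$ was spanned just before it. Given the run, let $\pi(c)$ be the probability that the contraction $c$ catches $\Gamma_0$.

**Lemma 8.** *For every $j\ge1$,*

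$$
\mathbb E[X_j]\le\frac{n}{3j}\qquad\text{and}\qquad \mathbb E\Big[\sum_{c\text{ counted by }N_j}\pi(c)\Big]\le\frac1j .
$$

**Proof.** Suppose that stage $j$ is active. Apply Lemma 7 just before it, with $F=K_j$. Since the skeleton contains no locked edge, some odd cycle of $\operatorname{opt}(G,K_j)$ meets $\Gamma_j$ and none of $\Gamma_1,\dots,\Gamma_{j-1}$. Now $\operatorname{opt}(G,K_j)$ is a symmetric function of the first $j$ locks and has at most $n/3$ odd cycles. So at most $n/3$ of these locks can be the only one to meet some odd cycle. The first bound follows by exchangeability.

After a contraction catches $\Gamma_0$, an edge of $\Gamma_0$ stays spanned for the rest of the stage, by Lemma 2. Hence at most one contraction per stage catches it. The second expectation is thus the probability that $\Gamma_0$ is caught in stage $j$.

Suppose that it is caught by the contraction of $C$, and put

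$$
F=\Gamma_0\cup\Gamma_1\cup\dots\cup\Gamma_{j-1}.
$$

Just before this contraction, every spanned edge of $F$ lies in $K_{j-1}$. The cycles of $\mathcal O$ meet $K_{j-1}$, and $C$ meets $\Gamma_0$. So part 2 of Lemma 7 applies with $u=u_j$. Neither $C$ nor the skeleton meets $K_{j-1}$. Consequently,

♠ among $\Gamma_0,\dots,\Gamma_{j-1}$, exactly one lock meets $D(F,u_j)$, and it is $\Gamma_0$.

Set $D(F,u)=\emptyset$ whenever one of the two optima does not exist. Then $D(F,u_j)$ depends only on $u_j$ and on the union $F$. The locks $\Gamma_0,\dots,\Gamma_{j-1}$ are exchangeable and independent of $u_j$. The $j$ events "$\Gamma_i$ is the only one that meets $D(F,u_j)$" are therefore equally likely. They are also disjoint, so ♠ has probability at most $1/j$. $\square$

We now bound (3). Under either distribution, a lock contains a given edge with probability at least $n^{-2}$. Stage $j$ takes place only if $K_{j-1}\ne E$, which has probability at most $m(1-n^{-2})^{j-1}$. Since $X_j+N_j\le n$, the terms with $j>n^3$ contribute $O(mn^3e^{-n})=O(1)$ in expectation.

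*Edge locks.* A contracted cycle has at least three edges, none of them spanned before the contraction. So $\pi(c)\ge3/m$, and Lemma 8 gives

$$
\mathbb E[X_j+N_j]\le \frac{n+m}{3j}.
$$

Summing over $j\le n^3$ gives $O(m\log n)$.

*Star locks.* Call a contraction *light* if its cycle has a node $A$ with $|A|\le s$. In that case, take an edge of the cycle with an end $v\in A$. At most $s-1$ edges at $v$ are spanned. A lock centered at $v$ is caught if it contains the chosen edge and none of the spanned ones. Hence

$$
\pi(c)\ \ge\ \frac1n\cdot\frac1s\Big(1-\frac1s\Big)^{s-1}\ \ge\ \frac1{3ns}.
$$

By Lemma 8, light contractions contribute at most $3ns/j$ to $\mathbb E[N_j]$.

Every other contraction creates a blossom with at least three children of size greater than $s$, and this blossom survives to the end of the stage. At that time the nodes of size greater than $s$ form a forest under inclusion with fewer than $n/s$ leaves. This forest has fewer than $n/s$ branching nodes, so there are at most $X_j\,n/s$ such contractions. Therefore

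$$
\mathbb E[X_j+N_j]\ \le\ \frac1j\Big(\frac n3+3ns+\frac{n^2}{3s}\Big)=O\Big(\frac{n^{3/2}}j\Big).
$$

Summing over $j\le n^3$ completes the proof of Theorem 4.

For Theorem 3, observe that loops never arise in a subdivided graph. A spanned edge outside the skeleton would lie on a cycle, since the skeleton connects each blossom. It would then have an end $v$ of degree two. But both edges at $v$ lie on $C(S)$ for the smallest blossom $S$ containing $v$, a contradiction. Thus (1) is always the LP of [1].

With edge locks, the edges are unlocked in the reverse order of their first appearances, which is a uniformly random order. In Step (c′), the only cycle without a locked edge is the one whose last edge comes earliest in this order. So Locked Blossom-LP coincides with the order rule, and Theorem 3 follows. $\square$

## 5 Proof of Theorem 5

Here $K=\emptyset$. Take any terminating run. One exists by Lemma 2, since always contracting the new cycle ends each search in type Matching, with two fewer cycles than before. Let $\mathcal L^*$, $M^*$ and $y^*$ be the final family, the final LP solution and an optimal dual. Define the *height* of $S\in\mathcal L^*$ by

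$$
h(S)=\sum_{B\in\mathcal L^*,\ B\supseteq S}y^*_B .
$$

Heights are nonnegative, and a sub-blossom of $S$ is at least as high as $S$.

**Definition 2.** A *part* of $\mathcal L^*$ is a subfamily $\mathcal L$ closed under taking sub-blossoms, with the cycles and stored values of $\mathcal L^*$. A cycle in its contracted graph is *correct* if it is $C(B)$ for a minimal member $B$ of $\mathcal L^*\setminus\mathcal L$. The height of this cycle is $h(B)$.

We show that it suffices always to contract a highest correct cycle of the current solution.

The restriction of $y^*$ is a dual for every part, so Lemma 1 applies to every part. Below, $G^\dagger$, $w^\dagger$, "inner", "outer" and the solution $x$ refer to a part $\mathcal L$. If $y$ is a dual for a part $\mathcal L'\supseteq\mathcal L$, then subtracting the stored values from (2) gives

$$
w^\dagger\cdot z\ \ge\sum_{B}y_B\,z(\delta(B))\qquad\text{for all } z\in\mathbb R^{E^\dagger}_{\ge0}.\tag{5}
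$$

Here $B$ ranges over the nodes of $\mathcal L'$ that are not inner nodes of $\mathcal L$, and equality holds if $z$ has tight support.

**Lemma 9.** *Let $\theta\ge0$. If $h\ge\theta$ on $\mathcal L$ and $h\le\theta$ on $\mathcal L^*\setminus\mathcal L$, then $x$ is claw-free.*

**Proof.** For an outer node $A$ and an edge $e=AA'\in E^\dagger$, put

$$
p_A=\sum_{B\supseteq A}y^*_B,\qquad h(e)=\sum_{B\supseteq A\cup A'}y^*_B\in[0,\theta],
$$

where the sums run over nodes of $\mathcal L^*$. Then $p_A+p_{A'}-2h(e)\le w^\dagger_e$, with equality on $y^*$-tight edges.

Consider (1) with all degree constraints made equalities, so that the upper bounds are redundant. It is feasible, by the lift of $M^*$. Its LP dual maximizes $\sum_A y_A$ subject to $y_A+y_{A'}\le w^\dagger_e$, with no sign constraints. Among the optimal solutions $y$ of this LP dual, choose one that minimizes

$$
\Delta=\max\big(\theta,\ \max_A g_A\big),\qquad\text{where } g=p-y.
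$$

It suffices to prove that $\Delta=\theta$. Indeed, then $y_A\ge h(A)-\theta\ge0$ for every outer blossom $A$. So the optimum of the equality LP also solves (1), and $x$ is claw-free.

Suppose that $\Delta>\theta$. For an edge $e=AA'$ we have

$$
g_A+g_{A'}\le 2h(e)\ \text{ if $e$ is $y$-tight},\qquad g_A+g_{A'}\ge 2h(e)\ \text{ if $e$ is $y^*$-tight}.
$$

Let $P=\{A:g_A=\Delta\}$, and let $Q$ be the set of nodes joined to $P$ by a $y$-tight edge. If $A\in Q$ is joined to $P$ by $e$, then $g_A\le2h(e)-\Delta<\Delta$. Hence $P\cap Q=\emptyset$. Moreover, every $y^*$-tight edge $f=AA'$ with $h(f)\ge h(e)$ has $g_{A'}\ge\Delta$, and so leads to $P$. This applies in two cases.

- If $A$ is a child of some $B\in\mathcal L^*$, both edges of $C(B)$ at $A$ lead to $P$. Mark these two edges.
- If $A$ is a maximal node of $\mathcal L^*$, then $h(e)=0$, and the edge of $M^*$ at $A$ leads to $P$.

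We claim that $|Q|\le|P|$. No edge is marked twice, so each cycle $C(B)$ has an even number of marked edges. Being odd, it has an unmarked edge. Deleting one edge from each cycle $C(B)$, $B\in\mathcal L^*\setminus\mathcal L$, turns the union of these cycles into a forest in $G^\dagger$. So the marked edges form a forest.

For a maximal node $Z$ of $\mathcal L^*$, let $P_Z$ and $Q_Z$ consist of the members of $P$ and $Q$ contained in $Z$. If $P_Z\neq\emptyset$, then $Z$ contains $2|Q_Z|$ marked edges, all with ends in $P_Z\cup Q_Z$. The forest property gives $|Q_Z|\le|P_Z|-1$. The remaining members of $Q$ are maximal nodes of $\mathcal L^*$, and $M^*$ matches them to distinct nodes $Z$ with $P_Z\ne\emptyset$. Summing over $Z$ proves the claim.

Now raise $y$ on $P$ and lower it on $Q$ by the same small amount. This preserves feasibility, does not decrease the objective, and decreases $\Delta$. This contradicts the choice of $y$. $\square$

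**Lemma 10.** *If $x(\delta(B))<1$ for some $B\in\mathcal L^*\setminus\mathcal L$, then $x$ has a correct cycle inside $B$.*

**Proof.** We may assume that $B$ is minimal with this property. Since $x$ is half-integral with integer degrees, $x(\delta(B))$ is an integer, and hence zero. Let $x_B$ be the restriction of $x$ to the edges inside $B$. Let $\sigma$ be the sum of $y^*_{B'}$ over the nodes $B'\subsetneq B$ of $\mathcal L^*$ that are not inner nodes of $\mathcal L$. By (5) and the minimality of $B$, we have $w^\dagger\cdot x_B\ge\sigma$.

Choose a minimal member $B_0\subseteq B$ of $\mathcal L^*\setminus\mathcal L$ and a vertex $v\in B_0$. Form $M(B,v)$ in the skeleton of $\mathcal L^*$. Let $z$ have value $\frac12$ on $C(B_0)$ and value $1$ on the edges of $M(B,v)\cap E^\dagger$ outside $B_0$. Its support is $y^*$-tight. For the nodes $B'$ above, $z(\delta(B'))$ is $0$ if $B'\supseteq B_0$ and $1$ otherwise. Thus $w^\dagger\cdot z\le\sigma$, and replacing $x_B$ by $z$ keeps $x$ feasible. By uniqueness $x_B=z$, so $C(B_0)$ is a cycle of $x$. $\square$

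**Lemma 11.** *If $h\ge\theta\ge0$ on $\mathcal L$ and $x$ has no correct cycle of height greater than $\theta$, then $x$ is claw-free. If $x$ has no correct cycle at all, then it is a perfect matching.*

**Proof.** In the first case let $\mathcal L'=\mathcal L\cup\{B\in\mathcal L^*:h(B)>\theta\}$, and in the second let $\mathcal L'=\mathcal L^*$. Both are parts. Let $x'$ be the LP solution for $\mathcal L'$, with optimal dual $y'$. In the first case $x'$ is claw-free by Lemma 9, and in the second $x'=M^*$.

Lift $x'$ and restrict it to $E^\dagger$. This gives a feasible point $z$ of (1) with no overloaded blossom, which is a perfect matching in the second case. Its cost is $\sum_B y'_B$, with $B$ ranging as in (5). By Lemma 10, $x(\delta(B))\ge1$ for every $B\in\mathcal L'\setminus\mathcal L$. So (5) gives $w^\dagger\cdot x\ge w^\dagger\cdot z$, and $x=z$ by uniqueness. $\square$

We are ready to follow the run. The first solution is claw-free, as there are no blossoms. By Lemma 11, a correct cycle is available whenever the solution is not a perfect matching. Contracting a highest one keeps $\mathcal L$ a part of $\mathcal L^*$.

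Let $\mathcal O_t$ be the set of cycles left over at the $t$-th contraction, and let $\theta_t$ be the least height in $\mathcal L$ just after it. We prove the following by induction.

♣ Every correct cycle in $\mathcal O_t$ has height at most $\theta_t$.

For $t=1$ this holds by the choice of the cycle. Assume it for $t$. If the next solution had a claw, its set of cycles would be $\mathcal O_t$ by Lemma 2, which contradicts Lemma 11. So the next solution is claw-free, and at most one of its cycles is not in $\mathcal O_t$.

If it is not a perfect matching, we contract a highest correct cycle, of height $\eta$ say. Then $\theta_{t+1}=\min(\theta_t,\eta)$. The correct cycles left over have height at most $\eta$, and those from $\mathcal O_t$ also have height at most $\theta_t$. If a new correct cycle is left over, then the contracted one came from $\mathcal O_t$, so $\eta\le\theta_t$. This proves ♣ for $t+1$.

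Thus no solution has a claw, and no blossom is expanded. Each contraction reduces the number of outer nodes by at least two, and at least two remain at the end. There are at most $n/2-1$ contractions, which completes the proof of Theorem 5. $\square$

## 6 Proof of Theorem 6

Start with a tree on the vertices $z_0,z_1$ and $a_i,b_i$ for $1\le i\le k$. Its edges and integer weights are

$$
w(z_0z_1)=0,\qquad w(a_iz_{i\bmod 2})=3,\qquad w(a_ib_i)=4 .
$$

A *triangle at $v$* consists of $v$, two new vertices, and three edges of weight $0$. Attach one triangle at each $a_i$, one at each $b_i$, and $k$ triangles at $z_0$. The resulting graph is subdivided and outerplanar, has $n=8k+2$ vertices, and has a unique perfect matching, which uses all edges $a_ib_i$. The noise changes the weight of any fractional perfect matching by at most $\frac12$. Each contraction contracts exactly one triangle, and tree edges are never spanned.

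Order the edges so that the triangles at $a_1,b_1,a_2,b_2,\dots,a_k,b_k$ come last, in this sequence. As in Section 4, view the order rule as unlocking the edges one at a time. Whenever the algorithm is about to unlock an edge or to stop, Lemma 7 gives $\hat x=\operatorname{opt}(G,K)$. It cannot stop while the triangles at $a_k$ and $b_k$ both have locked edges, since using them in place of $a_kb_k$ improves on the perfect matching. Hence for each $r\le k$ there is such a moment $\tau_r$ at which $K$ consists of the triangles at $b_r$ and at $a_i,b_i$ for $i>r$.

At time $\tau_r$, every member of $\mathcal P(G,K)$ is integral on the tree and uses $a_ib_i$ for all $i<r$. If it avoids $z_0z_1$, it uses two edges of weight $3$, so its integer weight is at least $4r+2$. If it uses $z_0z_1$, it must also use $a_rb_r$, and integer weight $4r$ is attainable. Thus $\hat x$ uses both $z_0z_1$ and $a_rb_r$.

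Let $y$ be an optimal dual at time $\tau_r$, and put $Y_v=\sum_{B\ni v}y_B$. Every unspanned edge $uv$ has $Y_u+Y_v\le w_{uv}$, with equality if $\hat x_{uv}>0$. We need two facts about a tree vertex $v$.

1. If some triangle $vpq$ at $v$ is uncontracted, then $Y_v\le1/n$. Indeed, $\hat x_{pq}>0$, so $2Y_v\le w_{vp}+w_{vq}-w_{pq}$.
2. If some triangle at $v$ is contracted, then $Y_v\ge-1/n$. Indeed, the smallest blossom containing $v$ is a triangle $vpq$, and $Y_v\ge y_v=\frac12(w_{vp}+w_{vq}-w_{pq})$.

The triangle at $b_r$ is locked, so $Y_{b_r}\le1/n$. Since $a_rb_r$ is tight, $Y_{a_r}\ge4-1/n$. The edge of weight $3$ at $a_r$ then gives

$$
Y_{z_{r\bmod 2}}\le-1+2/n .
$$

Recall that $n\ge10$. If $r$ is even, fact 2 shows that no triangle at $z_0$ is contracted. If $r$ is odd, the tight edge $z_0z_1$ gives $Y_{z_0}\ge1-2/n$, and fact 1 shows that all $k$ triangles at $z_0$ are contracted. These triangles are therefore contracted afresh for every odd $r$. This gives at least $k^2/2$ contractions. $\square$

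## 7 Conclusion

The free choice in Blossom-BP governs its complexity. The best choices never expand a blossom, the worst attain the quadratic bound, and a random order gives $O(n\log n)$ runs on sparse graphs after subdivision. We do not know whether Theorem 3 holds without subdivision, since a contraction can then hide a locked edge and Lemma 7 no longer applies. It also remains open whether a rule that ignores the weights achieves $O(n\operatorname{polylog}n)$ iterations on dense graphs.

## A Proof of Lemma 1

Suppose that a dual exists, and drop the bounds $x_e\le1$ from (1). The dual conditions for inner blossoms and for edges outside $E^\dagger$ involve only stored values. Hence our duals correspond exactly to the feasible solutions of the LP dual. The primal is feasible, because a perfect matching of $G$ crosses every odd set. So both optima exist.

The stored values are rational combinations of skeleton weights, and the skeleton is disjoint from $E^\dagger$. The numbers $w^\dagger_e$, $e\in E^\dagger$, are therefore linearly independent over $\mathbb Q$. The optimal face is a rational polyhedron on which $w^\dagger\cdot x$ is constant, so it is a single vertex $x$.

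In each component of the support of a vertex, the number of edges is at most the number of nodes with $d_A(x)=1$. So the component is either a tree with at most one overloaded node, or is unicyclic with none. The edge at a non-overloaded leaf has value $1$, so its other end is a leaf or is overloaded. It follows that a tree component is a single edge or a claw. It also follows that a unicyclic component has no leaf and is a cycle. This cycle is odd because $x$ is a vertex, and hence has value $\frac12$. In particular $x\le1$, which proves part 1. Part 2 is complementary slackness.

Initially, $y_v=\frac12\min_e w_e$ is a dual. For a contraction, an optimal dual is tight on the cycle and so agrees with the newly stored values. Extend it by zero on the new blossom. For an expansion of $S$, an optimal dual has $y_S=0$, and we delete this coordinate. Finally, removing edges from $K$ only decreases coefficients of nonnegative variables, and does not affect the skeleton. $\square$

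## B Proof of Lemma 2

We maintain a dual $y$, a tight matching $M$, and a tight $M$-alternating tree $T$ rooted at the outer node containing $R$. The cycles of $\mathcal O$ are tight and disjoint from $T$. The matching $M$ covers exactly the outer nodes other than the root and those on $\mathcal O$. Nodes at even and odd depth in $T$ are labeled $+$ and $-$, respectively. Each $-$ node has exactly one successor in $T$, its partner in $M$. Initially $T$ is the single node $R$.

Raise $y$ on the $+$ nodes and lower it on the $-$ nodes at the same rate. This keeps $T$, $M$ and $\mathcal O$ tight. It increases $\sum_B y_B$, which by (2) is bounded by the weight of a perfect matching. So one of the following events stops the change, possibly at once.

**Grow.** A tight edge joins a $+$ node to a node outside $T$ covered by $M$. Add that node and its partner to $T$, and continue.

**Matching.** A tight edge joins a $+$ node to a cycle of $\mathcal O$. Switch $M$ along the path from the root through this edge, and match the remaining nodes of the cycle along the cycle. Together with value $\frac12$ on the other cycles of $\mathcal O$, this is a feasible point of type Matching.

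**Cycle.** A tight edge joins two $+$ nodes, or is a loop at a $+$ node. With $T$ it closes an odd cycle $C$. Switch $M$ along the even path from the root to $C$, and put value $\frac12$ on $C$ and on $\mathcal O$. This is a feasible point of type Cycle. The unswitched $M$ is the matching required in the statement.

**Claw.** A $-$ blossom $S$ has $y_S=0$. Switch $M$ along the path from the root to $S$, so that $S$ is covered twice, and put value $\frac12$ on $\mathcal O$. This is a feasible point of type Claw.

Grow occurs only finitely often in succession. In the other three cases, the point constructed is the solution of the current LP, by part 2 of Lemma 1.

It remains to follow the next step of the algorithm, for which we keep the unswitched $M$. If the algorithm contracts $C$, contract it in $T$ and $M$. The new blossom is a $+$ node with dual value zero.

If the algorithm expands $S$, let $B$ and $B'$ be the children of $S$ met by its unmatched and matched tree edges, respectively. Add to $M$ the edges of $C(S)$ that match all children except $B'$. In $T$, replace $S$ by the even arc of $C(S)$ from $B$ to $B'$, labeled $-,+,\dots,-$.

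In both cases the invariants hold again. Any other step ends the search. Only $-$ nodes are expanded, and a $+$ node stays inside a $+$ node. Thus no blossom contracted in the search is expanded in it. The search has at most $n/2$ contractions and at most $n/2$ expansions. $\square$
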